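\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Mean width of perturbed random polytopes]{Large Deviations and Fluctuations for the Mean Width of Perturbed Random Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Multiply $N$ independent copies of an isotropic log-concave vector in $\R^n$ by independent Gaussian weights, and regard the expected mean width of their symmetric convex hull as a function of the weights. For $N\to\infty$ with $N\leq e^{cn/\log n}$ we show that it is asymptotic to $\log N$, and we find the exact exponents of its upper and lower large deviations. If $\log N=o(\sqrt n)$, its variance is $N^{1-\sqrt2+o(1)}$ and it satisfies a central limit theorem. The exponents do not depend on the log-concave law, and both restrictions on $\log N$ are of optimal order.
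\end{abstract}

\maketitle

\section{Introduction and notation}

Since the work of R\'enyi and Sulanke \cite{RS}, the study of a geometric functional of a random polytope has usually begun with its expectation and continued with its variance, its limit law and its large deviations. When the dimension grows with the number of points and the law of the points is only assumed to be log-concave, even the first step is difficult.

For $N$ isotropic log-concave points in $\R^n$, the expected mean width has order $\sqrt{\log N}$ when $n\leq N\leq e^{\sqrt n}$. This is due to Dafnis, Giannopoulos and Tsolomitis \cite{DGT} and to Alonso-Guti\'errez and Prochno \cite{AP1}, and it rests on Paouris' work on $L_q$-centroid bodies \cite{Pa}. The range was enlarged in \cite{GHT} by means of an estimate of E.~Milman \cite{M}. Recently Brazitikos \cite[Theorem 7.1]{Br} obtained the optimal bound $C(\sqrt q+q\sqrt{\log(en)/n})$ for the mean width of the $L_q$-centroid body, $1\leq q\leq n$.

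Alonso-Guti\'errez and Prochno \cite{AP2} asked what happens when the points are multiplied by random weights. In this paper we determine the large deviations and the fluctuations in their model with Gaussian weights.

We first fix the notation. Throughout, $n\geq2$ and $X$ is an isotropic log-concave random vector in $\R^n$: it has a log-concave density, mean zero and identity covariance matrix. Its law is $\mu$, and $X_1,\dots,X_N$ are independent copies of it. The mean width of a convex set $K$ with support function $h_K$ is $w(K)=\int_{S^{n-1}}h_K\,d\sigma$, where $\sigma$ is the uniform probability measure. For $y\in\R^N$ we put
$$
K_{N,y}=\operatorname{conv}\{\pm y_1X_1,\dots,\pm y_NX_N\},\qquad f(y)=\E_{X_1,\dots,X_N}w(K_{N,y}).
$$
We denote by $G=(G_1,\dots,G_N)$ a standard Gaussian vector in $\R^N$, and by $g,g_1,g_2,\dots$ further independent standard Gaussian variables.

The main result of \cite{AP2} states that, for $n\leq N\leq e^{\sqrt n}$ and $t>0$,
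\begin{equation}\label{EQ_AP}
\Pro\left(c'(1-t)\leq\frac{f(G)}{\log N}\leq C'(1+t)\right)\geq1-N^{-ct^2},
\end{equation}
with absolute constants $c,c',C'$. Inserting the bound of \cite{Br} into the proof extends the upper estimate to $\log N\leq cn/\log n$, still with an unspecified constant.

Our first theorem replaces both constants in \eqref{EQ_AP} by $1$ and identifies the true size of the two exceptional probabilities. For $x>1$, let $a(x)>0$ be the unique solution of
$$
\E\max\{1,a|g|\}=x.
$$

\begin{thm}\label{THM_LD}
There is an absolute constant $c_0>0$ such that, if $N\to\infty$ and $N\leq e^{c_0n/\log n}$, then $\E f(G)=(1+o(1))\log N$ and the following hold.
\begin{itemize}
\item[a)] For every fixed $x>1$,
$$
\Pro\big(f(G)\geq x\log N\big)=\exp\left(-\Big(\frac{a(x)^2}{2}+o(1)\Big)\log^2N\right).
$$
\item[b)] For every fixed $0<x<1$,
$$
\Pro\big(f(G)\leq x\log N\big)=\exp\left(-N^{\frac{1+\sqrt{1-x^2}}{2}+o(1)}\right).
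$$
\end{itemize}
In particular, for $0<t<1$ and $N_0(t)\leq N\leq e^{c_0n/\log n}$,
$$
\Pro\left(1-t\leq\frac{f(G)}{\log N}\leq1+t\right)\geq1-N^{-\frac{\log N}{4\log(e/t)}}.
$$
\end{thm}

The second theorem concerns the typical fluctuations. They are polynomially small in $N$, which cannot be seen from the Lipschitz constant of $f$.

\begin{thm}\label{THM_VAR}
\begin{itemize}
\item[a)] There are absolute constants $c,C>0$ such that, for $2\leq N\leq e^n$,
$$
\Var f(G)\leq C\exp\big(-c\min\{\log N,\sqrt n\}\big).
$$
\item[b)] If $N\to\infty$ and $\log N=o(\sqrt n)$, then
$$
\Var f(G)=N^{1-\sqrt2+o(1)},
$$
and $(f(G)-\E f(G))/\sqrt{\Var f(G)}$ converges in distribution to $g$.
\end{itemize}
\end{thm}

Thus, in the whole range of \eqref{EQ_AP}, the interval of length comparable to $\log N$ can be replaced by one of length $N^{-c}$, while keeping a probability of at least $1-CN^{-c}$. Related variance computations for the $\ell_p$-norms of $G$ can be found in \cite{PVZ} and \cite{LT}.

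To prove Theorem \ref{THM_LD} we compare $f$ with the norm
$$
\Vert y\Vert_\gamma=\E\max_{1\leq i\leq N}|y_ig_i|,\qquad y\in\R^N.
$$
The comparison holds for all perturbations at once. For deterministic $y$, a lower bound involving a condition on the decay of the coordinates was given in \cite[Section 4]{AP2}.

\begin{thm}\label{THM_ALL}
There is an absolute constant $c_0>0$ such that, for every $\eps>0$, $n\geq n_0(\eps)$, $N\leq e^{c_0n/\log n}$ and $y\in\R^N$,
$$
(1-\eps)\Vert y\Vert_\gamma\leq f(y)\leq(1+\eps)\Vert y\Vert_\gamma.
$$
\end{thm}

Section \ref{SEC_PRE} collects the known results that we use. The most recent one is the dimension-free bound on third moments from \cite{CK} and \cite{Le}. Theorem \ref{THM_ALL} is proved in Section \ref{SEC_ARB}. Section \ref{SEC_RAN} contains the proofs of Theorems \ref{THM_LD} and \ref{THM_VAR}, and also the exact constants for perturbations drawn from the sphere and from $\ell_p^N$-balls. In Section \ref{SEC_OPT} we show that Theorem \ref{THM_LD} fails for $\log N\geq Cn/\log n$, and that the variance exponent in Theorem \ref{THM_VAR} b) fails when $\sqrt n\ll\log N\leq n$.

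We abbreviate $L=\log N$. The letters $c,C$ stand for positive absolute constants that may vary between occurrences, while $c_0,c_1,c_2$ are fixed. The Euclidean norm is $|\cdot|$, and $D(\cdot\Vert\cdot)$ is the relative entropy. Asymptotic statements refer to an arbitrary sequence of triples $(n,N,\mu)$ satisfying the stated conditions, so they are uniform in $\mu$.

\section{Preliminary Results}\label{SEC_PRE}

The following facts are classical (see \cite{BGVV} and \cite{Led}). For $\theta\in S^{n-1}$ and $s>0$,
\begin{equation}\label{EQ_psi1}
\Pro(|\langle X,\theta\rangle|>s)\leq Ce^{-cs}.
\end{equation}
Every seminorm $F$ on $\R^n$ satisfies $\Vert F\Vert_{L^2(\sigma)}\leq C\Vert F\Vert_{L^1(\sigma)}$. Every $1$-Lipschitz function $F$ satisfies $\sigma(|F-\int F\,d\sigma|>s)\leq Ce^{-cns^2}$. We also use the Gaussian Poincar\'e and logarithmic Sobolev inequalities, and the Gaussian isoperimetric inequality in the form
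\begin{equation}\label{EQ_iso}
\Pro(G\in\mathcal A)\geq\tfrac12\quad\Longrightarrow\quad\Pro(G\notin\mathcal A+rB_2^N)\leq e^{-r^2/2}.
\end{equation}

Both $f$ and $\Vert\cdot\Vert_\gamma$ are norms. Bounding a maximum by a Euclidean norm shows that they are at most $|\cdot|$. Hence they are $1$-Lipschitz, and $f(G)$ and $\Vert G\Vert_\gamma$ have variance at most $1$.

We need Klartag's central limit theorem only on bounded intervals.

\begin{thm}[\cite{K}]\label{THM_CLT}
For all $\theta$ in a subset of $S^{n-1}$ of measure at least $1-Ce^{-\sqrt n}$, the total variation distance between $\langle X,\theta\rangle$ and $g$ is at most $Cn^{-c}$.
\end{thm}

The next result is due to Letwin, following the proof of the sharp thin-shell inequality by Chen and Klartag \cite{CK}. See also \cite[Corollaries A.3 and A.4]{Bi}.

\begin{thm}[\cite{Le}]\label{THM_third}
Every isotropic log-concave vector $X$ in $\R^n$ satisfies $\Var|X|^2\leq8n$ and, for all $v\in\R^n$,
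$$
\big\Vert\E\,\langle X,v\rangle X\otimes X\big\Vert_{HS}\leq\sqrt8\,|v|.
$$
\end{thm}

For $t\geq0$ and $v\in\R^n$ let
$$
\Lambda_t(v)=\log\E e^{\langle X,v\rangle-t|X|^2/2},\qquad d\mu_{t,v}(x)=e^{\langle x,v\rangle-t|x|^2/2-\Lambda_t(v)}\,d\mu(x),
$$
the measure being defined when $\Lambda_t(v)<\infty$. It is log-concave, with barycenter $\nabla\Lambda_t(v)$ and covariance matrix $\nabla^2\Lambda_t(v)$. For $t>0$ the Brascamp--Lieb inequality gives $\nabla^2\Lambda_t\leq t^{-1}\mathrm{Id}$. The function $\Lambda=\Lambda_0$ is convex, non-negative and vanishes at $0$. The set $\{\Lambda<\infty\}$ is open, since every log-concave probability measure has exponential moments.

We use Eldan's stochastic localization \cite{E} in the form described in \cite[Section 2]{BK}. Let $(B_t)$ be a standard Brownian motion in $\R^n$ independent of $X$, and put
$$
Y_t=tX+B_t,\qquad b_t=\nabla\Lambda_t(Y_t),\qquad A_t=\nabla^2\Lambda_t(Y_t).
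$$
The law of $Y_t$ has density $e^{\Lambda_t}$ with respect to the law of $B_t$. The conditional law of $X$ given $Y_t$ is $\mu_{t,Y_t}$, so that $b_t=\E[X\,|\,Y_t]$. Moreover, $b_t=\int_0^tA_s\,d\widetilde B_s$ for a standard Brownian motion $\widetilde B$. Combined with Theorem \ref{THM_third}, an estimate of Klartag and Lehec reads as follows (regularity assumptions on $\mu$ are removed by approximation).

\begin{thm}[\cite{KL}, Lemma 5.2]\label{THM_cov}
If $0<t\leq c/\log n$, then $\Pro(\Vert A_t\Vert_{op}>2)\leq e^{-c/t}$.
\end{thm}

A gauge is a finite, non-negative, convex and positively homogeneous function. The next lemma is essentially contained in \cite{EL} and \cite[Section 3]{BK}.

\begin{lemma}\label{LEM_bar}
There is an absolute constant $c_1\in(0,1)$ such that, for $0<t\leq c_1/\log n$ and every gauge $F$ on $\R^n$,
$$
\E|b_t|^2\leq Ctn\qquad\text{and}\qquad\E F(b_t)\leq C\,\E F(B_t).
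$$
\end{lemma}

\begin{proof}
Write $b_t=b'+b''$, where $b'=\int_0^tA_s'\,d\widetilde B_s$ and $A_s'=A_s\mathbf 1_{\{\Vert A_s\Vert_{op}\leq2\}}$. Then $\E|b'|^2\leq4tn$. Let $B'$ be a new independent Brownian motion. By L\'evy's characterization, $b'+\int_0^t(4\,\mathrm{Id}-A_s'^2)^{1/2}\,dB_s'$ has the law of $2B_t$. The added term is centered conditionally on $X$ and $B$, so Jensen's inequality gives $\E F(b')\leq2\E F(B_t)$.

If $c_1$ is small enough, Theorem \ref{THM_cov} yields
$$
\E|b''|^2\leq n\int_0^ts^{-2}e^{-c/s}\,ds=\frac nc\,e^{-c/t}\leq Ct.
$$
For a unit vector $\theta$, Jensen's inequality gives $\E F(B_1)\geq\E F(g\theta)\geq F(\theta)/\sqrt{2\pi}$. Therefore $\E F(b'')\leq C\sqrt t\,\E F(B_1)=C\,\E F(B_t)$.
\end{proof}

Finally, we recall the Hoeffding decomposition (see \cite{ES}). Let $D_if(y)$ be $f(y)$ minus the value of $f$ when $y_i$ is replaced by $0$, and put $h(a)=\E D_1f(a,G_2,\dots,G_N)$. There is an orthogonal decomposition $f(G)=\sum_{S\subseteq\{1,\dots,N\}}f_S$, where $f_S$ depends on $(G_i)_{i\in S}$ and is centered in each of these variables. Since $f$ is symmetric,
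\begin{equation}\label{EQ_hoeff}
f(G)-\E f(G)=\sum_{i=1}^N\big(h(G_i)-\E h(g)\big)+\mathcal R,\qquad\mathcal R=\sum_{|S|\geq2}f_S.
\end{equation}
The sum $\sum_{S\ni1}f_S$ is an orthogonal projection of $D_1f(G)$, and $\sum_{S\supseteq\{1,2\}}f_S$ is an orthogonal projection of $D_1D_2f(G)$. Consequently,
\begin{equation}\label{EQ_ES}
\Var f(G)\leq N\Vert D_1f(G)\Vert_{L^2}^2,\qquad\E\mathcal R^2\leq N^2\Vert D_1D_2f(G)\Vert_{L^2}^2.
\end{equation}

\section{Arbitrary Perturbations of Random Polytopes}\label{SEC_ARB}

In this section we prove Theorem \ref{THM_ALL}. The plan is to show that $\Lambda(r\theta)$ is close to $r^2/2$ for most directions $\theta$, and to deduce that the corresponding marginals have Gaussian tails on the logarithmic scale. The function $\Lambda_t$ is easy to estimate at the random point $Y_t$. The first two lemmas allow us to pass from $\Lambda_t$ to $\Lambda$.

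\begin{lemma}\label{LEM_tilt}
Let $\Lambda(v)<\infty$ and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\nabla^2\Lambda(v)$. Then
$$
\sum_{i=1}^n\log^2\lambda_i\leq8\langle\nabla\Lambda(v),v\rangle.
$$
\end{lemma}

\begin{proof}
For $0\leq s\leq1$ let $H_s=\nabla^2\Lambda(sv)$ and $\varphi(s)=\Tr\big((\log H_s)^2\big)$, so that $\varphi(0)=0$. The derivative $H_s'$ is the third central moment tensor of $\mu_{0,sv}$ contracted with $v$. Theorem \ref{THM_third}, applied to the isotropic image of $\mu_{0,sv}$, gives
$$
\Vert H_s^{-1/2}H_s'H_s^{-1/2}\Vert_{HS}^2\leq8\langle H_sv,v\rangle.
$$
Hence
$$
\varphi'(s)=2\Tr\big(\log H_s\cdot H_s^{-1/2}H_s'H_s^{-1/2}\big)\leq2\sqrt{\varphi(s)}\sqrt{8\langle H_sv,v\rangle}.
$$
Integrating and using the Cauchy--Schwarz inequality, we obtain
$$
\varphi(1)\leq8\int_0^1\langle H_sv,v\rangle\,ds=8\langle\nabla\Lambda(v),v\rangle.
$$
\end{proof}

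\begin{lemma}\label{LEM_key}
Let $0<t\leq e^{-2}$ and $\eta=4/\log(1/t)$. For every $v\in\R^n$,
$$
\Lambda\left(\frac{v-t\nabla\Lambda_t(v)}{1+\eta}\right)\leq(1+\eta)\frac{tn}2+\Lambda_t(v).
$$
\end{lemma}

\begin{proof}
Put $b=\nabla\Lambda_t(v)$, $W=v-tb$ and $\ell=\log(1/t)\geq2$. Since $\nabla^2\Lambda_t\leq t^{-1}\mathrm{Id}$, we have $\log\int e^{\langle x-b,u\rangle}d\mu_{t,v}(x)\leq|u|^2/(2t)$ for all $u$. Let $\rho$ be a probability measure with finite second moment and barycenter $z$. The variational formula for the relative entropy, used with $u=t(z-b)$, gives
$$
\frac t2|z-b|^2\leq D(\rho\Vert\mu_{t,v})=D(\rho\Vert\mu)-\langle z,v\rangle+\frac t2\big(|z|^2+\Tr\Cov\rho\big)+\Lambda_t(v).
$$
The terms containing $|z|^2$ cancel, and we are left with
\begin{equation}\label{EQ_rho}
\langle z,W\rangle\leq D(\rho\Vert\mu)+\frac t2\Tr\Cov\rho+\Lambda_t(v).
\end{equation}

Take $0<s\leq1/(1+\eta)$ with $\Lambda(sW)<\infty$. Let $\nu=\mu_{0,sW}$, let $\lambda_i$ be the eigenvalues of its covariance matrix, and put $J=\langle\nabla\Lambda(sW),sW\rangle\geq0$. Then $D(\nu\Vert\mu)=J-\Lambda(sW)$.

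Some of the $\lambda_i$ may be very large, so we decompose $\nu$ before applying \eqref{EQ_rho}. Let $P$ be the orthogonal projection onto the span of the eigenvectors with $t\lambda_i>1$. Let $V$ have law $\nu$, let $\Gamma$ be an independent standard Gaussian vector in $\R^n$, and let $\nu_U$ be the conditional law of $V$ given $U=P(V+t^{-1/2}\Gamma)$. The difference $\E D(\nu_U\Vert\mu)-D(\nu\Vert\mu)$ is the mutual information of $U$ and $V$. As Gaussian vectors maximize the entropy for a given covariance,
$$
\E D(\nu_U\Vert\mu)\leq J-\Lambda(sW)+\frac12\sum_{t\lambda_i>1}\log(1+t\lambda_i).
$$
Comparing $\E[V\,|\,U]$ with the estimator $U+(\mathrm{Id}-P)\E V$, we also get
$$
\E\Tr\Cov\nu_U\leq\sum_{i=1}^n\min\{\lambda_i,1/t\}.
$$
Now apply \eqref{EQ_rho} to $\nu_U$ and take expectations. The barycenters average to $\nabla\Lambda(sW)$, so
\begin{equation}\label{EQ_J}
\frac Js\leq J-\Lambda(sW)+\frac12\sum_{i=1}^n\psi(\lambda_i)+\Lambda_t(v),
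\end{equation}
where $\psi(\lambda)=t\lambda$ if $t\lambda\leq1$, and $\psi(\lambda)=1+\log(1+t\lambda)$ otherwise.

We claim that $\psi(e^u)\leq t+t^2\ell+u^2/\ell$ for all real $u$. For $u\leq1$ this follows from $te^u\leq t+2t|u|$. For $1<u\leq\ell$, convexity of $e^u/u^2$ gives $te^u/u^2\leq\max\{et,\ell^{-2}\}\leq1/\ell$. For $u>\ell$ we have $\psi(e^u)\leq1+\log2+u-\ell\leq u\leq u^2/\ell$.

By the claim, Lemma \ref{LEM_tilt} and the inequality $t\ell\leq\eta$,
$$
\frac12\sum_{i=1}^n\psi(\lambda_i)\leq(1+\eta)\frac{tn}2+\eta J.
$$
Since $1/s\geq1+\eta$, inequality \eqref{EQ_J} gives $\Lambda(sW)\leq(1+\eta)tn/2+\Lambda_t(v)$.

This bound does not depend on $s$. By Fatou's lemma, the set of $s\in[0,1/(1+\eta)]$ with $\Lambda(sW)<\infty$ is therefore closed. It is also relatively open and contains $0$, so it is the whole interval. Taking $s=1/(1+\eta)$ finishes the proof.
\end{proof}

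For $q\geq1$ let $\Phi_q$ be the Minkowski functional of the closed convex set $\{\Lambda\leq q\}$. By \eqref{EQ_psi1} this set contains $cB_2^n$, so $\Phi_q$ is a $C$-Lipschitz gauge. To compute its mean we add a multiple of $X$ to a Gaussian vector, as in Bizeul's proof of the $M^*$-estimate \cite{Bi}.

\begin{lemma}\label{LEM_gauge}
If $q\to\infty$ and $q\leq c_1n/(4\log n)$, then $\sqrt{2q}\int_{S^{n-1}}\Phi_q\,d\sigma\to1$.
\end{lemma}

\begin{proof}
Note that $n\to\infty$. We will use times $t\leq4q/n\leq c_1/\log n$, which tend to $0$. Put $W_t=Y_t-tb_t=\E[B_t\,|\,Y_t]$. Jensen's inequality, applied twice, and Lemma \ref{LEM_bar} give
$$
\E\Phi_q(W_t)\leq\E\Phi_q(B_t)\leq\E\Phi_q(Y_t)\leq\E\Phi_q(W_t)+Ct\,\E\Phi_q(B_t).
$$
Hence $\E\Phi_q(W_t)$ and $\E\Phi_q(Y_t)$ are both equal to
\begin{equation}\label{EQ_same}
(1+o(1))\E\Phi_q(B_t)=(1+o(1))\sqrt{tn}\int_{S^{n-1}}\Phi_q\,d\sigma.
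\end{equation}

Let $T=\Lambda_t(Y_t)$. Since $e^{\Lambda_t}$ is the density of $Y_t$ relative to $B_t$, we have $\E e^{-T}=1$. The logarithmic Sobolev inequality gives $\E T\leq\frac t2\E|b_t|^2\leq Ct^2n$. Thus $\E T_+\leq Ct^2n+1$.

For the upper bound take $t=2q/n$. By convexity, $\Phi_q\leq\max\{1,\Lambda/q\}$. Lemma \ref{LEM_key} therefore yields
$$
\E\Phi_q(W_t)\leq(1+\eta)\left(1+\eta+\frac{\E T_+}q\right)=1+o(1).
$$

For the lower bound fix $\eps\in(0,1)$ and take $t=2(1+\eps)q/n$. By Jensen's inequality,
$$
\Lambda(Y_t)=T+\log\E\big[e^{t|X|^2/2}\,|\,Y_t\big]\geq T+\frac t2\E\big[|X|^2\,|\,Y_t\big].
$$
We have $\Pro(T<-\eps q/4)\leq e^{-\eps q/4}$. The last conditional expectation has mean $n$ and variance at most $8n$. So, with probability $1-o(1)$,
$$
\Lambda(Y_t)\geq-\eps q/4+(1+\eps)(1-\eps/4)q>q.
$$
It follows that $\E\Phi_q(Y_t)\geq1-o(1)$. We conclude by \eqref{EQ_same}, letting $\eps\to0$.
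\end{proof}

\begin{lemma}\label{LEM_tails}
Let $c_2=c_1/32$. For every $\eps\in(0,1)$ there are $s_0,c_\eps,C_\eps>0$ with the following property. If $s_0^2\leq R\leq c_2n/\log n$, then there is a set $\Theta\subseteq S^{n-1}$ with $\sigma(\Theta^c)\leq C_\eps e^{-c_\eps n/R}$ such that, for $\theta\in\Theta$ and $s_0\leq s\leq\sqrt R$,
$$
e^{-(1+\eps)s^2/2}\leq\Pro(|\langle X,\theta\rangle|>s)\leq e^{-(1-\eps)s^2/2}.
$$
\end{lemma}

\begin{proof}
Let $\delta$ be a small absolute multiple of $\eps^2$. By Lemma \ref{LEM_gauge}, there is $q_*=q_*(\delta)\geq1$ such that $|\sqrt{2q}\int\Phi_q\,d\sigma-1|\leq\delta$ for $q_*\leq q\leq8R$. We take $s_0\geq2\sqrt{q_*}$. Consider the levels $q_j=8R(1+\delta)^{-j}$, $j\geq0$, that are at least $q_*$. Let $\Theta$ be the set of $\theta$ with $|\sqrt{2q_j}\,\Phi_{q_j}(\pm\theta)-1|\leq2\delta$ for all these levels and both signs. Concentration on the sphere and $n/R\geq1$ give
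$$
\sigma(\Theta^c)\leq C\sum_{j\geq0}e^{-c\delta^2(1+\delta)^jn/R}\leq C_\eps e^{-c_\eps n/R}.
$$

Fix $\theta\in\Theta$. The function $r\mapsto\Lambda(r\theta)$ is increasing for $r\geq0$, and it is at most $q$ exactly when $r\Phi_q(\theta)\leq1$. The same holds for $-\theta$. Hence
$$
|\Lambda(\pm r\theta)-r^2/2|\leq C\delta r^2\qquad\text{for }2\sqrt{q_*}\leq r\leq3\sqrt R.
$$
Put $\xi=\langle X,\theta\rangle$. Chernoff's bound gives $\Pro(|\xi|>s)\leq2e^{-(1-C\delta)s^2/2}$, which proves the upper estimate when $s_0$ is large.

For the lower estimate we use Cram\'er's change of measure. Let $d=\eps s/10$ and $r=s+d$, and let $\Pro_r$ have density $e^{r\xi-\Lambda(r\theta)}$ with respect to $\Pro$. For large $s_0$,
$$
\Pro_r\big(\pm(\xi-r)\geq d\big)\leq e^{\Lambda((r\pm d)\theta)-\Lambda(r\theta)\mp dr-d^2}\leq e^{-d^2/2+C\delta s^2}\leq\frac14.
$$
Consequently,
$$
\Pro(\xi>s)\geq\Pro(|\xi-r|<d)\geq\frac12e^{\Lambda(r\theta)-r(r+d)}\geq\frac12e^{-(1+\eps/2+C\delta)s^2/2}\geq e^{-(1+\eps)s^2/2}.
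$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_ALL}]
Let $c_0=c_2/32$ and $0<\eps<1/4$, and assume that $n$ is large in terms of $\eps$. Appending zeros to $y$, we may suppose that $N=\lfloor e^{c_0n/\log n}\rfloor$. Put $R=32L$. Let $\Theta$ be the intersection of the sets given by Lemma \ref{LEM_tails} and Theorem \ref{THM_CLT}. As $n/R\geq c\log n$, we have $\sigma(\Theta^c)\leq\eps^2$.

Fix $\theta\in\Theta$, and let $Q$ be the increasing function for which $Q(|g|)$ has the law of $|\langle X,\theta\rangle|$. For large $s$ we have $e^{-(1+\eps)s^2/2}\leq\Pro(|g|>s)\leq e^{-s^2/2}$. Applying Lemma \ref{LEM_tails} at the points $(1\pm2\eps)s$, we get $|Q(s)-s|\leq2\eps s$ for $s_1(\eps)\leq s\leq\sqrt R/2$. On $[0,s_1(\eps)]$, Theorem \ref{THM_CLT} gives $|Q(s)-s|\leq\eps$. For the remaining values, $\E Q(|g|)^2=1$ and the Cauchy--Schwarz inequality give
$$
N\,\E\big(|g|+Q(|g|)\big)\mathbf 1_{\{|g|>\sqrt R/2\}}\leq2Ne^{-R/16}=\frac2N\leq\eps.
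$$

Consider the seminorm $F(v)=\E\max_i|y_i\langle X_i,v\rangle|$, whose mean on the sphere is $f(y)$. We have $F(\theta)=\E\max_i|y_i|Q(|g_i|)$ and $\Vert y\Vert_\infty\leq\sqrt{\pi/2}\,\Vert y\Vert_\gamma$. So the three estimates above imply
$$
\big|F(\theta)-\Vert y\Vert_\gamma\big|\leq2\eps\Vert y\Vert_\gamma+2\eps\Vert y\Vert_\infty\leq5\eps\Vert y\Vert_\gamma\qquad(\theta\in\Theta).
$$
The other directions contribute $\int_{\Theta^c}F\,d\sigma\leq\eps\Vert F\Vert_{L^2(\sigma)}\leq C\eps f(y)$. Therefore
$$
(1-\eps^2)(1-5\eps)\Vert y\Vert_\gamma\leq f(y)\leq(1+5\eps)\Vert y\Vert_\gamma+C\eps f(y).
$$
Since $\eps$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\section{Random Perturbations of Random Polytopes}\label{SEC_RAN}

We begin with the large deviations of $\Vert G\Vert_\gamma$. The two tails have different causes. The cheapest way to increase the norm is to make a single weight of order $L$, whereas decreasing it requires a power of $N$ large weights to be absent.

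The variables $(G_i^2+g_i^2)/2$ are standard exponential, and so
\begin{equation}\label{EQ_mean}
\E\Vert G\Vert_\gamma\leq\E\max_{1\leq i\leq N}\frac{G_i^2+g_i^2}2\leq L+1.
\end{equation}
The next lemma explains why one large weight is optimal. The case $r=0$ can be found in \cite{Am}.

\begin{lemma}\label{LEM_one}
For $r\geq0$ and $v\in\R^N$,
$$
\E\max\big\{r,\max_i|v_ig_i|\big\}\leq\E\max\{r,|v||g|\}.
$$
\end{lemma}

\begin{proof}
We have
$$
\max\{|v_1g_1|,|v_2g_2|\}=\tfrac12|v_1g_1+v_2g_2|+\tfrac12|v_1g_1-v_2g_2|,
$$
and both $v_1g_1\pm v_2g_2$ have the law of $(v_1^2+v_2^2)^{1/2}g$. Condition on $g_3,\dots,g_N$ and use the convexity of $s\mapsto\max\{r',s\}$. This shows that the left-hand side does not decrease when $(v_1,v_2)$ is replaced by $((v_1^2+v_2^2)^{1/2},0)$. Iterating proves the lemma.
\end{proof}

\begin{lemma}\label{LEM_upper}
For every $x>1$, $L^{-2}\log\Pro(\Vert G\Vert_\gamma\geq xL)\to-a(x)^2/2$ as $N\to\infty$.
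\end{lemma}

\begin{lemma}\label{LEM_lower}
Let $0<x<1$ and $\beta=(1+\sqrt{1-x^2})/2$. Then $\Pro(\Vert G\Vert_\gamma\leq xL)=\exp(-N^{\beta+o(1)})$ as $N\to\infty$.
\end{lemma}

We prove the second of these lemmas first, since it is used for the other.

\begin{proof}[Proof of Lemma \ref{LEM_lower}]
The function $b\mapsto2\sqrt{b(1-b)}$ decreases on $[1/2,1]$ and equals $x$ at $\beta$. For $b\in(1/2,1)$, let $S_b$ be the number of indices with $|G_i|>\sqrt{2(1-b)L}$. It is a binomial variable with mean $k=N^{b+o(1)}$.

Suppose that $b<\beta$. If $S_b\geq k/2$ and $N$ is large, then
$$
\Vert G\Vert_\gamma\geq\sqrt{2(1-b)L}\;\E\max_{i\leq k/2}|g_i|=\big(2\sqrt{b(1-b)}+o(1)\big)L>xL.
$$
By Chernoff's bound, the probability in the lemma is at most $e^{-k/8}=\exp(-N^{b+o(1)})$.

Suppose now that $b>\beta$. We have $\Pro(S_b=0)=\exp(-N^{b+o(1)})$. Put $\tau=\sqrt{(1-b)/b}<1$. On the event $\{S_b=0\}$,
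$$
|G_ig_i|\leq\frac\tau2g_i^2+\frac1{2\tau}G_i^2\leq\tau\,\frac{G_i^2+g_i^2}2+\Big(\frac1\tau-\tau\Big)(1-b)L.
$$
Conditioning on this event keeps the $|G_i|$ independent and makes them stochastically smaller. So \eqref{EQ_mean} gives
$$
\E\big[\Vert G\Vert_\gamma\,|\,S_b=0\big]\leq\tau(L+1)+\Big(\frac1\tau-\tau\Big)(1-b)L=2\sqrt{b(1-b)}\,L+\tau.
$$
Since $2\sqrt{b(1-b)}<x$, Markov's inequality shows that $\Pro(\Vert G\Vert_\gamma\leq xL\,|\,S_b=0)$ stays bounded away from $0$. Letting $b\to\beta$ from both sides completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEM_upper}]
Let $a>a(x)$, and choose $\eps\in(0,1)$ with $\E\max\{1-\eps,a|g|\}\geq x$. By independence and Lemma \ref{LEM_lower}, the event
$$
\big\{|G_1|\geq aL,\ \Vert(G_2,\dots,G_N)\Vert_\gamma\geq(1-\eps)L\big\}
$$
has probability $\exp(-(a^2/2+o(1))L^2)$. On this event, Jensen's inequality in the variables $g_2,\dots,g_N$ gives $\Vert G\Vert_\gamma\geq\E\max\{aL|g|,(1-\eps)L\}\geq xL$. This proves the lower bound.

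Now let $0<a<a(x)$, and define
$$
\mathcal A=\{u\in\R^N:\Vert u\Vert_\infty\leq2\sqrt L,\ \Vert u\Vert_\gamma\leq L+3\}.
$$
By \eqref{EQ_mean}, Chebyshev's inequality and a union bound, $\Pro(G\in\mathcal A)\geq\frac34-\frac1N$. Take $u\in\mathcal A$, $|v|\leq aL$ and $\delta>0$. The set $S=\{i:|v_i|>\delta L\}$ has at most $a^2/\delta^2$ elements. With $M=\max_i|u_ig_i|$,
$$
\max_i|(u_i+v_i)g_i|\leq\max\big\{M,\max_i|v_ig_i|\big\}+\sum_{i\in S}|u_ig_i|+\max_{i\notin S}|v_ig_i|.
$$
The second term has expectation at most $2a^2\delta^{-2}\sqrt L$. The third has expectation at most $(3\sum_{i\notin S}v_i^4)^{1/4}\leq2\sqrt{a\delta}\,L$. For the first, the Poincar\'e inequality gives $\E(M-L)_+\leq3+\Vert u\Vert_\infty\leq3+2\sqrt L$, and we apply Lemma \ref{LEM_one} with $r=L$. Altogether, uniformly in $u$ and $v$,
$$
\Vert u+v\Vert_\gamma\leq\big(\E\max\{1,a|g|\}+2\sqrt{a\delta}+o(1)\big)L.
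$$
This is smaller than $xL$ when $\delta$ is small and $N$ is large. By \eqref{EQ_iso}, $\Pro(\Vert G\Vert_\gamma\geq xL)\leq e^{-a^2L^2/2}$.
\end{proof}

We turn to the fluctuations. They are too small to be transferred by Theorem \ref{THM_ALL}, so we work with $f$ itself. For $\theta\in S^{n-1}$, $u>0$ and $a\in\R$, put
$$
p(u,a)=\Pro(|a\langle X,\theta\rangle|>u),\qquad m_k(u)=\E\,p(u,g)^k.
$$
The dependence on $\theta$ is left implicit, and $\iint$ denotes integration over $(0,\infty)\times S^{n-1}$ with respect to $du\,d\sigma(\theta)$. From $f(y)=\iint\big(1-\prod_i(1-p(u,y_i))\big)$ we obtain
\begin{align*}
D_1f(y)&=\iint p(u,y_1)\prod_{i\geq2}(1-p(u,y_i)),\\
D_1D_2f(y)&=-\iint p(u,y_1)p(u,y_2)\prod_{i\geq3}(1-p(u,y_i)).
\end{align*}
In particular,
\begin{equation}\label{EQ_h}
h(a)=\iint p(u,a)(1-m_1(u))^{N-1}.
\end{equation}
Minkowski's inequality, independence and $(1-p)^2\leq1-p$ give
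\begin{equation}\label{EQ_mink}
\begin{aligned}
\Vert h(g)\Vert_{L^k}&\leq\iint m_k^{1/k}(1-m_1)^{N-1},\\
\Vert D_1f(G)\Vert_{L^2}&\leq\iint m_2^{1/2}(1-m_1)^{\frac{N-1}2},\\
\Vert D_1D_2f(G)\Vert_{L^2}&\leq\iint m_2\,(1-m_1)^{\frac{N-2}2}.
\end{aligned}
\end{equation}
By \eqref{EQ_psi1},
$$
m_k(u)\leq m_1(u)\leq\Pro(|g|>u^{1/3})+\Pro(|\langle X,\theta\rangle|>u^{2/3})\leq Ce^{-cu^{2/3}}.
$$
Hence, for every $\theta$ and $k\in\{1,2,3\}$,
\begin{equation}\label{EQ_far}
\int_0^\infty m_k^{1/k}\,du\leq C,\qquad\int_{L^2}^\infty m_k^{1/k}\,du\leq Ce^{-cL^{4/3}}\leq CN^{-2}.
\end{equation}

\begin{lemma}\label{LEM_moments}
Let $N\to\infty$ and $L=o(\sqrt n)$. Then $\E h(g)^k\leq N^{-\sqrt k+o(1)}$ for $k=1,2,3$, with equality for $k=2$. Moreover, $\Vert D_1D_2f(G)\Vert_{L^2}\leq N^{-\sqrt2+o(1)}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{LEM_tails} with $R=16L$. Since $n/L^2\to\infty$, for each fixed $\eps$ the exceptional set eventually has measure at most $N^{-2}$. Letting $\eps\to0$ slowly enough, we find sets $\Theta$ with $\sigma(\Theta^c)\leq N^{-2}$ such that
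$$
\Pro(|\langle X,\theta\rangle|>s)=N^{o(1)}e^{-s^2/2}
$$
uniformly for $\theta\in\Theta$ and $0\leq s\leq4\sqrt L$. (For $s\leq s_0$ this follows by monotonicity.) Thus, for $\theta\in\Theta$, $u>0$ and $a\neq0$,
\begin{equation}\label{EQ_p}
N^{-o(1)}\big(e^{-u^2/(2a^2)}-N^{-8}\big)\leq p(u,a)\leq N^{o(1)}\max\big\{e^{-u^2/(2a^2)},N^{-8}\big\}.
\end{equation}
We now use the classical identity $\E e^{-b^2/(2g^2)}=e^{-|b|}$. It shows that, uniformly for $\theta\in\Theta$ and $u\leq2L$,
\begin{equation}\label{EQ_mk}
m_1(u)=N^{o(1)}e^{-u},\qquad m_k(u)\leq N^{o(1)}e^{-\sqrt k\,u}\quad(k=2,3).
\end{equation}

Fix $\delta\in(0,1/2)$, and consider the first and third integrals in \eqref{EQ_mink}. By \eqref{EQ_far}, the regions $\theta\notin\Theta$ and $u>L^2$ contribute at most $CN^{-2}$. For $\theta\in\Theta$ and $u\leq(1-\delta)L$, we have $Nm_1(u)\geq N^{\delta+o(1)}$, so this region contributes at most $L\exp(-N^{\delta/2})$ for large $N$. For $\theta\in\Theta$ and $(1-\delta)L\leq u\leq L^2$, monotonicity gives $m_k(u)\leq N^{-(1-\delta)\sqrt k+o(1)}$, and the interval has length $N^{o(1)}$. Letting $\delta\to0$ proves all the upper bounds.

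It remains to bound $\E h(g)^2$ from below. Restrict the integral \eqref{EQ_h} to $\theta\in\Theta$ and $(1+\delta)L\leq u\leq(1+\delta)L+1$. There $(1-m_1(u))^{N-1}\geq1/2$ for large $N$, by \eqref{EQ_mk}. So \eqref{EQ_p} gives
$$
h(a)\geq N^{-\frac{(1+\delta)^2}{2\sqrt2}+o(1)}\qquad\text{for }|a|\geq2^{1/4}\sqrt L.
$$
These values of $a$ have Gaussian measure $N^{-1/\sqrt2+o(1)}$. Letting $\delta\to0$, we get $\E h(g)^2\geq N^{-\sqrt2+o(1)}$.
\end{proof}

We can now prove the two main theorems.

\begin{proof}[Proof of Theorem \ref{THM_LD}]
The assumptions force $n\to\infty$. By Theorem \ref{THM_ALL}, $f(y)/\Vert y\Vert_\gamma\to1$ uniformly in $y\neq0$. The exponents in Lemmas \ref{LEM_upper} and \ref{LEM_lower} are continuous in $x$, so a) and b) follow. The asymptotic value of $\E f(G)$ follows from \eqref{EQ_mean} and b).

For the last assertion let $a=(2\log(e/t))^{-1/2}<1$. Then $\E(a|g|-1)_+\leq e^{-1/(2a^2)}<t$. Hence $a(1+t)^2/2>1/(4\log(e/t))$, and it suffices to apply a) with $x=1+t$ and b) with $x=1-t$.
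\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_VAR}]
a) Put $R=\frac12\min\{L,\sqrt n\}$. Since $\Var f(G)\leq1$, we may assume that $R$ exceeds a large absolute constant. Let $\Theta$ be given by Lemma \ref{LEM_tails} with $\eps=1/2$, so that $\sigma(\Theta^c)\leq Ce^{-cR}$. Put $s=\sqrt R/2$. For $\theta\in\Theta$,
$$
\Pro(|\langle X,\theta\rangle|>s)\leq e^{-R/16},\qquad\Pro(|\langle X,\theta\rangle|>2s)\geq e^{-3R/4}.
$$
It follows that, for every $u>0$,
$$
m_2(u)\leq e^{-R/16}m_1(u)+\Pro(|g|>u/s),\qquad m_1(u)\geq e^{-3R/4}\,\Pro\big(|g|>u/(2s)\big).
$$
The tail of $|g|$ is log-concave, so $\Pro(|g|>2b)\leq\Pro(|g|>b)^2$. As $e^{3R/2}\leq N^{3/4}$, we obtain $m_2\leq e^{-R/16}m_1+N^{3/4}m_1^2$. Therefore, on $\Theta$,
$$
\sqrt{Nm_2}\,(1-m_1)^{\frac{N-1}2}\leq\big(e^{-R/32}\sqrt{Nm_1}+N^{-1/8}Nm_1\big)e^{-Nm_1/4}\leq Ce^{-R/32}.
$$
Outside $\Theta$ the left-hand side is at most $C$, because $m_2\leq m_1$. Now \eqref{EQ_ES}, \eqref{EQ_mink} and \eqref{EQ_far} give
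$$
\sqrt{\Var f(G)}\leq CL^2e^{-cR}+CN^{-3/2}.
$$
Finally, $L\leq n$ implies $L\leq4R^2$, so the factor $L^2$ is absorbed by the exponential.

b) By Lemma \ref{LEM_moments}, $\Var h(g)=N^{-\sqrt2+o(1)}$. So the sum of independent variables in \eqref{EQ_hoeff} has variance $N^{1-\sqrt2+o(1)}$. By the same lemma and \eqref{EQ_ES}, $\E\mathcal R^2\leq N^{2(1-\sqrt2)+o(1)}$, which is negligible in comparison. This gives the variance of $f(G)$. Moreover,
$$
\frac{N\,\E|h(g)-\E h(g)|^3}{(N\Var h(g))^{3/2}}\leq N^{1-\sqrt3+\frac32(\sqrt2-1)+o(1)}\to0,
$$
since $1-\sqrt3+\frac32(\sqrt2-1)<-\frac1{10}$. Lyapunov's central limit theorem completes the proof.
\end{proof}

Theorem \ref{THM_ALL} also identifies the constants in \cite[Theorems 1.2 and 1.3]{AP2}.

\begin{cor}
Fix $1\leq p<\infty$, and let $N\to\infty$ with $N\leq e^{c_0n/\log n}$. If $y$ is uniformly distributed in $B_p^N$, then
$$
N^{\frac1p}\Big(\frac{2p}{p+2}\log N\Big)^{-\frac1p-\frac12}f(y)\to1\qquad\text{in probability}.
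$$
The same holds with $p=2$ if $y$ is uniformly distributed on $S^{N-1}$.
\end{cor}

\begin{proof}
Let $\zeta\in\R^N$ have independent coordinates with density proportional to $e^{-|s|^p}$. By \cite{BGMN}, $y$ has the law of $\zeta/(\Vert\zeta\Vert_p^p+E)^{1/p}$, where $E$ is an independent standard exponential variable. For the sphere, $E$ is replaced by $0$. The denominator divided by $(N/p)^{1/p}$ tends to $1$ in probability.

Put $\alpha=2/(p+2)$, $r=\frac1p+\frac12$ and $\kappa=\alpha^{1/p}(2-2\alpha)^{1/2}$. The weighted arithmetic-geometric mean inequality gives $|\zeta_ig_i|\leq\kappa(|\zeta_i|^p+g_i^2/2)^r$. The variable in parentheses has the gamma law with shape $r$ and scale $1$. Hence $\E\Vert\zeta\Vert_\gamma\leq(\kappa+o(1))L^r$.

With probability tending to $1$, there are $N^{1-\alpha+o(1)}$ indices with $|\zeta_i|^p\geq\alpha L$, and then $\Vert\zeta\Vert_\gamma\geq(\kappa-o(1))L^r$. Together, these two bounds imply that $\Vert\zeta\Vert_\gamma/L^r\to\kappa$ in probability. As $p^{1/p}\kappa=(2p/(p+2))^r$, the result follows from Theorem \ref{THM_ALL}.
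\end{proof}

\section{Optimality of the Bounds on the Number of Points}\label{SEC_OPT}

In this section we show that the two thresholds $n/\log n$ and $\sqrt n$ for $\log N$ are of the right order.

\begin{proposition}
\begin{itemize}
\item[a)] There is an absolute constant $C$ such that, if $X$ has independent symmetric exponential coordinates of variance $1$, $N\to\infty$ and $\log N\geq Cn/\log n$, then $\Pro(f(G)\geq2\log N)\to1$.
\item[b)] If $\log N/\sqrt n\to\infty$ and $\log N\leq n$, then there are isotropic log-concave vectors $X$ for which $\Var f(G)=N^{-o(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
a) With probability tending to $1$, at least $N^{1/3}$ indices satisfy $|G_i|\geq\sqrt L$. Given $\theta$, choose $j$ with $|\theta_j|=\Vert\theta\Vert_\infty$. On the event just described, Jensen's inequality in the other coordinates of the $X_i$ gives
$$
\E_{X_1,\dots,X_N}h_{K_{N,G}}(\theta)\geq\Vert\theta\Vert_\infty\,\E_{X_1,\dots,X_N}\max_i|G_i\langle X_i,e_j\rangle|\geq c\Vert\theta\Vert_\infty L^{3/2}.
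$$
Since $\int\Vert\theta\Vert_\infty\,d\sigma\geq c\sqrt{\log n/n}$, we get $f(G)\geq cL\sqrt{L\log n/n}\geq2L$ when $C$ is large.

b) Let $q=(L\sqrt n)^{1/2}$. Then $q/\sqrt n\to\infty$, $q=o(L)$ and $q\leq n^{3/4}$. Take $X=(\zeta,\Gamma)$, where $\Gamma$ is a standard Gaussian vector in $\R^{n-1}$ and $\zeta$ is independent of it, with density proportional to $e^{-\lambda|s|}\mathbf 1_{[-q,q]}(s)$. Here $\lambda\in(0,\sqrt2)$ is chosen so that $\E\zeta^2=1$.

The set $\Theta=\{\theta:\sqrt{q/n}\leq\theta_1\leq2\sqrt{q/n}\}$ has measure at least $e^{-Cq}=N^{-o(1)}$. For $\theta\in\Theta$ put $b=\theta_1q$. Then $b^2/L\geq q/\sqrt n\to\infty$, and $|\langle X,\theta\rangle|$ is stochastically smaller than $b+|g|$.

Fix $\delta\in(0,1/4)$. The largest absolute value of $N$ standard Gaussian variables is at most $\sqrt{2L}$ with probability tending to $1$. Hence, for large $N$, $\theta\in\Theta$ and $u\geq(1+\delta)b\sqrt{2L}$,
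$$
(1-m_1(u))^{N-1}=\Pro\Big(\max_{i\geq2}|G_i\langle X_i,\theta\rangle|\leq u\Big)\geq\frac12.
$$
If $u\leq(1+2\delta)b\sqrt{2L}$ and $|a|\geq(1+5\delta)\sqrt{2L}$, then $u/|a|\leq(1-\delta)b$, and so
$$
p(u,a)\geq\frac12\Pro\big(\zeta>(1-\delta)q\big)\geq\frac\delta4e^{-\sqrt2q}=N^{-o(1)}.
$$
By \eqref{EQ_h}, $h(a)\geq N^{-o(1)}$ for all such $a$. On the other hand, \eqref{EQ_h} and \eqref{EQ_far} give $\E h(g)=\iint m_1(1-m_1)^{N-1}\leq CL^2/N$. By \eqref{EQ_hoeff},
$$
\Var f(G)\geq N\Var h(g)\geq N^{1-o(1)}\,\Pro\big(|g|\geq(1+5\delta)\sqrt{2L}\big)=N^{1-(1+5\delta)^2-o(1)}.
$$
We let $\delta\to0$ and recall that $\Var f(G)\leq1$.
\end{proof}

\end{document}
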